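# A SHORT PROOF OF THE GABOW–STALLMANN BOUNDS FOR LINEAR MATROID PARITY

Claude

*Autonomous unpublished manuscript*

Gabow and Stallmann showed that the parity problem for a matroid with $m$ elements and rank $n$, represented by an $n\times m$ matrix over any field, can be solved deterministically in time $O(mn^3)$ and space $O(mn)$. The time drops to $O(mn^{2.5})$ with fast matrix multiplication, and to $O(mn^2)$ for a graphic or cographic matroid given by its graph. All bounds are in the uniform cost model. This paper gives a short, self-contained proof of these results. The search maintains a list of vectors and a partition, and it builds an augmenting set from symmetric differences. Its correctness rests on elementary facts about alternating bilinear forms.

## 1. Introduction

Let $A$ be an $n\times m$ matrix of rank $n\ge1$ over a field $F$. Its columns form a set $E$ of *elements*, which is partitioned into *pairs* $\{a,\bar a\}$. A *matching* is a linearly independent union of pairs. The *linear matroid parity problem* asks for a matching of greatest size. Graph matching and linear matroid intersection are special cases.

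Lovász found a min-max formula [11] and the first polynomial algorithm [10]. Gabow and Stallmann [5] obtained the bounds stated above by augmenting paths. Their method was extended to delta-matroids by Geelen, Iwata and Murota [7] and to the weighted problem by Iwata and Kobayashi [9]. Orlin and Vande Vate [13] solved the problem as a sequence of matroid intersection problems, and Orlin [12] simplified that approach and reached time $O(mn^3)$. Recently Hamada and Iwata [8] achieved $O(mn^2\log n)$, or $O(mn^2)$ with fast matrix multiplication, by a long analysis of shortest augmenting paths. The algebraic algorithms of Cheung, Lau and Leung [2] are simple and fast, but randomized.

This paper proves the bounds of [5] for a simplified form of its algorithm. The contribution is the proof; the time bounds are not new. The hard part of [5] is to show that exchanging along the path found gives a base. That argument follows search paths through nested blossoms and excludes alternating cycles. Here a blossom is never formed in one step. Instead two sets are merged at a time, and each merge labels a single vector. One invariant (Definition 4.1) then proves that the exchange is valid, and a dimension count proves that the final matching is maximum. The proof needs no ordered paths, nested blossoms, matroid intersection or min-max theorem. The only results quoted are those on fast matrix multiplication and inversion, for the bound that mentions them.

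Several ingredients are borrowed. Growing and shrinking go back to Edmonds [4]. Buds, tips, the transform (2) below, and the idea of preferring vectors labelled earlier come from [5]. The use of a skew-symmetric matrix, with the pairs split by a base as sources, comes from [7]. The count in Lemma 4.4 is an odd-component argument of the kind that gives the easy direction of the min-max theorems in [6, 7, 11]. What this paper adds is the merge rule of Section 3 and its analysis in Lemmas 4.1–4.3.

Section 2 restates base exchange in terms of a bilinear form. Section 3 gives the algorithm, Section 4 shows that it is correct, and Section 5 derives the time and space bounds. Throughout, $\oplus$ denotes symmetric difference, and a field operation costs one unit of time.

## 2. Augmenting sets

A base *splits* a pair if it contains exactly one of its elements. A base that splits $\sigma$ pairs contains $(n-\sigma)/2$ whole pairs, and every matching extends to a base. So it suffices to find a base that splits as few pairs as possible.

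Fix a base $B$, and write each column $a\notin B$ as $\sum_{b\in B}c(a,b)\,b$. Let $V$ be the $m$-dimensional space of *formal* linear combinations of elements. From now on a *vector* is a member of $V$, and $[X]$ is the subspace of $V$ with basis $X\subseteq E$. Define an alternating bilinear form on $V$ by

$$\langle a,b\rangle=-\langle b,a\rangle=c(a,b)\qquad(a\notin B,\ b\in B),$$

with value zero on two elements that are both in $B$ or both outside it. Vectors $u,v$ are *orthogonal* if $\langle u,v\rangle=0$.

A list of vectors $(w_1,\dots,w_k)$ is *nonsingular* if the matrix $(\langle w_i,w_j\rangle)$ is. This property is unchanged by reordering the list or by an invertible linear substitution. Hence we may write a subspace as part of a list, meaning any basis of it, and we may speak of nonsingular subspaces.

**Lemma 2.1.** *For $X\subseteq E$, the set $B\oplus X$ is a base if and only if $[X]$ is nonsingular.*

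**Proof.** Let $C$ be the matrix of coefficients $c(a,b)$ with $a\in X-B$ and $b\in X\cap B$. It expresses the columns $X-B$ in terms of the columns $X\cap B$, modulo the columns $B-X$. So $B\oplus X$ is a base exactly when $C$ is square and invertible. The matrix of the form on $X$ is $\begin{pmatrix}0&C\\-C^{T}&0\end{pmatrix}$, which is nonsingular under the same condition. ∎

**Lemma 2.2.**

(i) *If the list $W$ is nonsingular, $u$ is orthogonal to $W$, and $\langle u,t\rangle\neq0$, then $(u,t,W)$ is nonsingular.*

(ii) *A subspace of odd dimension contains a nonzero vector orthogonal to that whole subspace.*

(iii) *Let $N$ be a nonsingular subspace. Every vector can be made orthogonal to $N$ by subtracting a vector of $N$. If $H$ has codimension $d$ in $N$, the vectors of $N$ orthogonal to $H$ form a space of dimension $d$.*

**Proof.** (i) Expanding along the row and column of $u$ shows that the determinant is $\langle u,t\rangle^2$ times that for $W$. (ii) An alternating matrix has even rank. (iii) The map $y\mapsto\langle y,\cdot\rangle$ is an isomorphism from $N$ to its dual. ∎

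## 3. The algorithm

This section describes one *search*. Given $B$, it either returns a base that splits two fewer pairs or declares $B$ optimal. The algorithm starts from any base and repeats the search until the second outcome occurs.

The search keeps a sequence of *labelled* vectors, beginning with the zero vector. To *label* a vector is to append it, and $u<v$ means that $u$ was labelled before $v$. Each labelled vector $v$ is given a set $P(v)\subseteq E$, which never changes. The search also keeps disjoint *blocks*, each a union of pairs. A pair in no block is *free*.

**Definition 3.1.** Let $X\subseteq E$. If $X$ meets a pair split by $B$, the *bud* $\beta(X)$ is the zero vector. Otherwise $\beta(X)$ is the first labelled vector that is not orthogonal to $X$, if there is one. If $X$ has a bud, put

$$R(X)=\{v\in[X] : \langle\beta(X),v\rangle=0\}.$$

Once a bud exists it never changes. The space $R(X)$ equals $[X]$ if $\beta(X)=0$, and is a hyperplane of $[X]$ otherwise. If $X$ and $Y$ have buds, then $\beta(X\cup Y)$ is the earlier of the two. The definition also gives:

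$$\text{every labelled vector } u\le\beta(X) \text{ is orthogonal to } R(X). \tag{1}$$

**Lemma 3.1.** *If disjoint sets $X,Y$ have buds that are not both zero, then $R(X)+R(Y)$ is a hyperplane of $R(X\cup Y)$.*

**Proof.** Containment follows from (1). The codimension of $R(X)+R(Y)$ in $[X\cup Y]$ is the number of the sets $X,Y$ that have a nonzero bud. The codimension of $R(X\cup Y)$ is one less. ∎

Every nonzero labelled vector will lie in $[K]$ for one block $K$; we call it a labelled vector *of* $K$. A *bridge* $(e,f)$ consists of labelled vectors of different blocks with $\langle e,f\rangle\ne0$. In the *first bridge*, $e$ is as early as possible, and subject to that, $f$ is as early as possible. Figure 3.1 gives the search.

---

Label $0$, with $P(0)=\emptyset$. Make each split pair a block, and label each of its elements $a$, with $P(a)=\{a\}$. Then repeatedly perform the first of these steps that applies.

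1. If there is a bridge, let $(e,f)$ be the first one. Let $K,L$ be the blocks of $e,f$, and let $p\le q$ be the buds of these two blocks in increasing order.
   - **Augment.** If $q=0$, return $B\oplus P(e)\oplus P(f)$.
   - **Merge.** Otherwise replace $K$ and $L$ by the block $K\cup L$. Label a vector $g\in R(K\cup L)$ outside $R(K)+R(L)$, with
   $$P(g)=P(e)\oplus P(f)\oplus P(q).$$
2. **Grow.** If some free pair $\ell$ has a bud, make $\ell$ a block. Label a nonzero vector $g\in R(\ell)$, with $P(g)=P(\beta(\ell))\oplus\ell$.
3. **Halt.** Declare $B$ optimal.

*Fig. 3.1. The search*

---

In the language of graph matching, $P(v)$ is an alternating path from an exposed vertex to $v$, and a merge reroutes $P(q)$ around the cycle closed by the bridge. The proof does not rely on this picture.

**Lemma 3.2.** *Between steps every block has a bud, and the following hold.*

(i) *Each nonzero labelled vector belongs to a block, and the labelled vectors of a block $K$ form a basis of $R(K)$.*

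(ii) *A block contains at most one split pair.*

(iii) *For $v\ne0$, the set $P(v)$ has odd size and contains both or neither of the elements of each unsplit pair.*

(iv) *$P(v)$ is disjoint from every free pair, and from every block $K$ with $v\le\beta(K)$.*

**Proof.** All statements hold initially, and we check that the steps preserve them. A new block is a pair with a bud or a union of two blocks, so it has a bud. Part (i) follows from the choice of $g$, which exists by Lemma 3.1. Parts (ii) and (iii) are preserved because $q\neq0$ in a merge and $\beta(\ell)\ne0$ in a grow step. For (iv), a pair that becomes a block meets no earlier set $P(v)$, the bud of $K\cup L$ is no later than those of $K$ and $L$, and the new vector $g$ comes after the bud of every block. ∎

By (i) the nonzero labelled vectors are independent in $V$. So the search ends after at most $m$ grow and merge steps.

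For an example over $GF(2)$, let $B=\{r,s,z,\bar z\}$, and let the other elements be $\bar r,\bar s,x,\bar x,y,\bar y$. The nonzero coefficients are $c(x,r)$, $c(x,s)$, $c(y,r)$, $c(\bar x,z)$ and $c(\bar y,\bar z)$. After labelling $0,r,\bar r,s,\bar s$, the search can proceed as follows.

| Step | Pair or bridge | Buds | $g$ | $P(g)$ |
|---|---|---|---|---|
| grow | $\{x,\bar x\}$ | $r$ | $\bar x$ | $r\,x\bar x$ |
| grow | $\{y,\bar y\}$ | $r$ | $\bar y$ | $r\,y\bar y$ |
| grow | $\{z,\bar z\}$ | $\bar x$ | $\bar z$ | $r\,x\bar x\,z\bar z$ |
| merge | $(\bar y,\bar z)$ | $r,\ \bar x$ | $z$ | $r\,y\bar y\,z\bar z$ |
| merge | $(\bar x,z)$ | $r,\ r$ | $x+y$ | $r\,x\bar x\,y\bar y\,z\bar z$ |
| merge | $(s,x+y)$ | $0,\ r$ | $x$ | $s\,x\bar x\,y\bar y\,z\bar z$ |

The bridge $(r,x)$ then gives an augment step, which returns $\{x,\bar x,y,\bar y\}$.

## 4. Correctness

Two things must be shown: an augment step returns a better base (Corollary 4.1), and a halt step is justified (Lemma 4.4). The invariant for the first says that a final part of $P(v)$ can stand in for $v$ in a nonsingular list.

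**Definition 4.1.** Let $v$ be a labelled vector of block $K$. A set $X\subseteq K$ that has a bud is a *segment for $v$* if

(a) $\beta(X)<v$, and $P(v)$ is the disjoint union of $P(\beta(X))$ and $X$;

(b) for every list $W$ orthogonal to all labelled vectors of $K$ that precede $v$, if $(v,W)$ is nonsingular then so is $(R(X),W)$.

A segment for $v$ remains one for the rest of the search, because enlarging $K$ can only reduce the set of lists $W$ considered in (b). The first lemma joins two segments.

**Lemma 4.1.** *Let $u,v$ be labelled vectors of the same block. If $X$ is a segment for $u$, and $Y$ is a segment for $v$ with $\beta(Y)=u$, then $X\cup Y$ is a segment for $v$ with bud $\beta(X)$.*

**Proof.** Since $\beta(X)<u=\beta(Y)$, the bud of $X\cup Y$ is $\beta(X)$, and this vector is orthogonal to $Y$. Condition (a) for $X$ and $Y$ shows that they are disjoint, and gives (a) for their union. Thus $R(X\cup Y)$ is the direct sum of $R(X)$ and $[Y]$.

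Choose $t\in Y$ with $\langle u,t\rangle\ne0$, so that $t$ and $R(Y)$ together span $[Y]$. Let $W$ be as in (b) for $v$, with $(v,W)$ nonsingular. Then the following lists are nonsingular in turn:

$$(R(Y),W),\qquad (u,[Y],W),\qquad (R(X),[Y],W).$$

The first is nonsingular by (b) for $Y$. The second is nonsingular by Lemma 2.2(i), since $u$ is orthogonal to $R(Y)$ and to $W$. The third is nonsingular by (b) for $X$, since the labelled vectors of the block that precede $u$ are orthogonal to $Y$ and to $W$. ∎

The next lemma is the only part of the correctness proof that uses the rule of taking the first bridge.

**Lemma 4.2.** *Suppose every nonzero labelled vector has a segment. Let $(e,f)$ be the first bridge, with $e$ in block $K$ and $f$ in block $L$. Then there are segments $X$ for $e$ and $Y$ for $f$ such that $\beta(X)=\beta(K)$, $\beta(Y)=\beta(L)$, and $R(X)+R(Y)$ is nonsingular.*

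**Proof.** Choose segments $X$ for $e$ and $Y$ for $f$ whose buds are as early as possible. By Lemma 4.1, $\beta(X)$ is not a labelled vector of $K$, and $\beta(Y)$ is not a labelled vector of $L$.

The list $(f,e)$ is nonsingular. By the choice of $f$, the vector $e$ is orthogonal to the labelled vectors of $L$ that precede $f$. So (b) for $Y$ shows that $(R(Y),e)$ is nonsingular. In particular $e$ is not orthogonal to $R(Y)$, and (1) gives $\beta(Y)<e$. Also $\beta(X)<e$, by (a).

Since $X\subseteq K$ we have $\beta(K)\le\beta(X)$. Suppose the inequality is strict. Then $\beta(K)$ is orthogonal to $X$, so $[X]\subseteq R(K)$. Also $\beta(X)$ is nonzero, and hence not orthogonal to $X$. By Lemma 3.2(i), $\beta(X)$ forms a bridge with a labelled vector of $K$. This contradicts the choice of $e$, because $\beta(X)<e$. So $\beta(X)=\beta(K)$, and the same argument gives $\beta(Y)=\beta(L)$.

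It follows that $R(Y)\subseteq R(L)$. The labelled vectors of $K$ that precede $e$ are in no bridge, so they are orthogonal to $R(Y)$. Since $(e,R(Y))$ is nonsingular, (b) for $X$ shows that $(R(X),R(Y))$ is nonsingular. ∎

**Lemma 4.3.** *Every nonzero labelled vector has a segment.*

**Proof.** Use induction on the order of labelling. An element $a$ of a split pair has the segment $\{a\}$. A vector labelled in a grow step has the segment $\ell$, which is disjoint from $P(\beta(\ell))$ by Lemma 3.2(iv). In both cases (b) is trivial, since the vector spans the space $R$ of its segment.

Let $g$ be labelled in a merge. Take $X,Y$ from Lemma 4.2, applied just before the merge. We show that $Z=X\cup Y$ is a segment for $g$. Its bud is $p=\beta(K\cup L)$, which precedes $g$. The buds of $X$ and $Y$ are $p$ and $q$ in some order, so

$$P(g)=X\oplus Y\oplus P(p)\oplus P(q)\oplus P(q)=Z\oplus P(p).$$

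By Lemma 3.2(iv), $P(p)$ is disjoint from $K\cup L$. This proves (a).

For (b), put $N=R(X)+R(Y)$ and $H=R(K)+R(L)$. The space $N$ is nonsingular, and it is a hyperplane of $R(Z)$ by Lemma 3.1. By Lemma 2.2(iii) there is a vector $z\in R(Z)$ that lies outside $N$ and is orthogonal to $N$.

Since $X$ and $Y$ have the same buds as $K$ and $L$, we have $R(Z)\subseteq R(K\cup L)$ and $[Z]\cap H=N$. Thus $z$, like $g$, lies in $R(K\cup L)$ but outside its hyperplane $H$. Scale $z$ so that $z-g\in H$.

The labelled vectors of $K\cup L$ that precede $g$ span $H$. So let $W$ be orthogonal to $H$, with $(g,W)$ nonsingular. The list $(z,W)$ has the same matrix as $(g,W)$, and it is orthogonal to $N$. Hence the matrix of $(N,z,W)$ is block diagonal with two nonsingular blocks. Since $N$ and $z$ span $R(Z)$, this proves (b). ∎

**Corollary 4.1.** *An augment step returns a base that splits two fewer pairs than $B$.*

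**Proof.** Take $X,Y$ from Lemma 4.2. Both buds are zero, so $X=P(e)$, $Y=P(f)$ and $R(X)+R(Y)=[X\cup Y]$. By Lemma 2.1, $B\oplus X\oplus Y$ is a base. The sets $X$ and $Y$ lie in different blocks. By Lemma 3.2(ii) and (iii), each consists of whole unsplit pairs and exactly one element of the split pair of its block. These two pairs become unsplit, and no other pair changes its status. ∎

**Lemma 4.4.** *If the search reaches the halt step, every base $B'$ splits at least as many pairs as $B$.*

**Proof.** There is no bridge, and no free pair has a bud. So by Lemma 3.2(i), the spaces $R(K)$ of the blocks are orthogonal to each other and to all free pairs.

Let $X=B\oplus B'$. The space $[X]$ is nonsingular by Lemma 2.1. For each block $K$ put $H_K=[X]\cap R(K)$. Let $d_K\in\{0,1\}$ be the codimension of $H_K$ in $[X\cap K]$, and let $o_K\in\{0,1\}$ be the parity of $\dim H_K$. Let $H$ be spanned by all the $H_K$ together with the elements of $X$ in free pairs. Then $H$ has codimension $\sum d_K$ in $[X]$.

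By Lemma 2.2(ii), each $H_K$ of odd dimension contains a nonzero vector orthogonal to $H_K$, and hence to $H$. These vectors are independent, so Lemma 2.2(iii) gives

$$\sum_K o_K\le\sum_K d_K .$$

Let $\sigma_K$ and $\sigma'_K$ count the pairs in $K$ split by $B$ and by $B'$. Modulo 2 we have $o_K+d_K\equiv|X\cap K|\equiv\sigma_K+\sigma'_K$, so $\sigma'_K+o_K$ and $\sigma_K+d_K$ have the same parity. The second number is at most 1, because $\sigma_K\le1$, and $\sigma_K=1$ implies $R(K)=[K]$ and $d_K=0$. Therefore

$$\sigma'_K+o_K\ge\sigma_K+d_K .$$

Summing over the blocks gives $\sum\sigma'_K\ge\sum\sigma_K$. Every pair split by $B$ lies in a block, so the lemma follows. ∎

## 5. Efficiency

This section implements the search and then bounds the whole algorithm.

**Lemma 5.1.** *If each coefficient $c(a,b)$ can be obtained in constant time, a search takes time $O(mn)$ and additional space $O(m)$.*

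**Proof.** Call a vector *basic* if it lies in $[B]$ and *nonbasic* if it lies in $[E-B]$. Vectors of the same kind are orthogonal. There are five tasks to account for.

(i) *Choosing $g$.* Each block stores its bud. If the bud is nonzero, the block also stores a *tip*, an element of the block not orthogonal to the bud. A merged block inherits both from a part with bud $p$. Define

$$T(p,t,t')=\langle p,t\rangle\,t'-\langle p,t'\rangle\,t, \tag{2}$$

a vector orthogonal to $p$. The new vector is chosen as follows.

- In a grow step for $\ell=\{a,\bar a\}$, take $g=T(\beta(\ell),a,\bar a)$.
- In a merge with $p=q$, take $g=T(p,t,t')$, where $t,t'$ are the two tips.
- In a merge with $p<q$, take $g$ to be the tip of the block with bud $q$. It is orthogonal to $p$ because $p<q$.

The first vector is nonzero. The other two lie outside $R(K)+R(L)$, since no tip lies in the space $R$ of its block.

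The elements of a free pair are of the same kind. When $p=q$, both tips are of the kind opposite to $p$. So by induction every nonzero labelled vector is basic or nonbasic, and involves at most two elements. Hence the form can be evaluated on labelled vectors and elements in constant time. By independence there are at most $m$ nonzero labelled vectors, and at most $n$ of them are basic.

(ii) *Finding grow steps.* Go through the labelled vectors in order, testing each against the unsplit pairs of the opposite kind and skipping those that are no longer free. Stop at the first failure of orthogonality, which gives a free pair and its bud. Resume from that point when another grow step is wanted. At most $n$ basic vectors are each tested against at most $m$ pairs, and at most $m$ nonbasic vectors are each tested against at most $n$ pairs. The time is $O(mn)$.

(iii) *Finding the first bridge.* Each basic labelled vector $u$ keeps a pointer into the sequence of labelled vectors. Before each step, advance it until it reaches a vector that forms a bridge with $u$, or the end of the sequence. Two labelled vectors that do not form a bridge never form one later, so pointers never move back.

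In the first bridge, each end is the earliest partner of the other, and one end is basic. So it is found by comparing at most $n$ candidates. Advancing pointers takes time $O(mn)$ in all, and the comparisons take $O(n)$ for each of the $O(m)$ steps.

(iv) *Maintaining blocks.* Each element records the name of its block, and a merge renames the elements of the smaller block. Fewer than $n$ merges unite two blocks that both meet $B$, and each costs $O(m)$. Every bridge has a basic end, so a block that misses $B$ has never been merged and is a single pair. Hence every other merge costs $O(1)$.

(v) *Augmenting.* The sets $P(v)$ are not stored. Each is recorded by its defining formula, a symmetric difference of at most three earlier sets and at most two elements. To evaluate $P(e)\oplus P(f)$, mark $e$ and $f$, and go through the labelled vectors from last to first. At each marked vector, flip the marks of the earlier vectors in its formula, and flip the membership of its listed elements in the output. This takes time $O(m)$.

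All these structures occupy space $O(m)$. ∎

For the fast bound we quote two results. Suppose $2<\omega\le3$ and two $n\times n$ matrices over $F$ can be multiplied in time $O(n^\omega)$ by a recursive bilinear algorithm. Then a nonsingular $n\times n$ matrix can be inverted in time $O(n^\omega)$ [1]. Over any field one can take $\omega=2.5$ [3]. Evaluated depth-first, these recursions use space $O(n^2)$.

**Theorem 5.1.** *Given an $n\times m$ matrix of rank $n$ over any field, with its columns paired, a maximum matching can be found deterministically in time $O(mn^3)$ and space $O(mn)$ in the uniform cost model. With fast matrix multiplication the time is $O(mn^\omega)$, and in particular $O(mn^{2.5})$.*

**Proof.** Find an initial base by Gaussian elimination in time $O(mn^2)$. It splits at most $n$ pairs, so by Corollary 4.1 there are at most $n/2+1$ searches. By Lemma 4.4 the whole pairs of the last base form a maximum matching.

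Before each search compute $A_B^{-1}A$, where $A_B$ consists of the columns in $B$. Its entries include all the coefficients $c(a,b)$. This takes one inversion and $\lceil m/n\rceil$ products of $n\times n$ matrices. The time is $O(mn^2)$ by the ordinary method and $O(mn^{\omega-1})$ by the fast one, and the space is $O(mn)$. Lemma 5.1 bounds the search itself. ∎

**Theorem 5.2.** *For a graphic or cographic matroid with $m$ elements and rank $n$, given by a graph without isolated vertices, a maximum matching can be found deterministically in time $O(mn^2)$ and space $O(m)$ in the uniform cost model.*

**Proof.** Work over $GF(2)$. In the graphic case $B$ is a spanning forest, and $c(a,b)=1$ exactly when $b$ is on the fundamental cycle of $a$. Root the forest. The condition then says that exactly one end of $a$ lies in the subtree below $b$. After preorder numbers and subtree sizes are computed in time $O(m)$, it can be tested in constant time.

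In the cographic case $B$ is the complement of a spanning forest, and $c(a,b)=1$ exactly when $a$ is on the fundamental cycle of $b$, so the same test applies. In both cases an initial base is found in time $O(m)$, and Lemma 5.1 applies to each of the at most $n/2+1$ searches. ∎

## References

[1] J. R. Bunch and J. E. Hopcroft, Triangular factorization and inversion by fast matrix multiplication, *Math. Comp.* **28** (1974), 231–236.

[2] H. Y. Cheung, L. C. Lau and K. M. Leung, Algebraic algorithms for linear matroid parity problems, *ACM Trans. Algorithms* **10** (2014), Article 10.

[3] D. Coppersmith and S. Winograd, On the asymptotic complexity of matrix multiplication, *SIAM J. Comput.* **11** (1982), 472–492.

[4] J. Edmonds, Paths, trees, and flowers, *Canadian J. Math.* **17** (1965), 449–467.

[5] H. N. Gabow and M. Stallmann, An augmenting path algorithm for linear matroid parity, *Combinatorica* **6** (1986), 123–150.

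[6] J. Geelen and S. Iwata, Matroid matching via mixed skew-symmetric matrices, *Combinatorica* **25** (2005), 187–215.

[7] J. F. Geelen, S. Iwata and K. Murota, The linear delta-matroid parity problem, *J. Combin. Theory Ser. B* **88** (2003), 377–398.

[8] K. Hamada and S. Iwata, A shortest augmenting path algorithm for linear matroid parity, arXiv:2610.03030 (2026).

[9] S. Iwata and Y. Kobayashi, A weighted linear matroid parity algorithm, arXiv:1905.13371 (2019).

[10] L. Lovász, The matroid matching problem, in: *Algebraic Methods in Graph Theory* (Szeged, 1978), Colloq. Math. Soc. János Bolyai **25**, 1981, 495–517.

[11] L. Lovász, Selecting independent lines from a family of lines in a space, *Acta Sci. Math.* **42** (1980), 121–131.

[12] J. B. Orlin, A fast, simpler algorithm for the matroid parity problem, in: *Integer Programming and Combinatorial Optimization*, Lecture Notes in Computer Science **5035**, Springer, 2008, 240–258.

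[13] J. B. Orlin and J. H. Vande Vate, Solving the linear matroid parity problem as a sequence of matroid intersection problems, *Math. Programming* **47** (1990), 81–106.
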